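# Inference with Heavy Tails on Sparse Graphs Has No Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model $Y=AX+Z$ with heavy-tailed variables, the posterior can have many modes. Existing guarantees for message passing assume weak interactions or a unique fixed point. We prove that for stable distributions no such assumption is needed. On every graph of bounded degree, and at every noise level, the posterior marginal of a typical variable is determined to any accuracy by the observations within a bounded distance. Even revealing all distant variables adds almost nothing. Belief propagation is therefore asymptotically exact on all locally tree-like graphs of bounded degree. The result covers laws without a mean and extends to self-decomposable signals such as Student, Pareto and lognormal variables. The proof rests on a conservation law for information.

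We also show that accurate inference for unrestricted matrices is intractable, even on data drawn from the model, unless worst-case lattice problems can be solved in subexponential time.

## 1 Introduction

Many measurements are sums of independent quantities of very different sizes. The load on a network link is a sum of flows, and the output of an impulsive channel is a sum of signals and bursts. Stable distributions are the natural model for such data, because they have heavy tails and are closed under addition. The inference task is to compute $p(x_j\mid y)$.

Bickson and Guestrin [4] asked whether the theory of Gaussian belief propagation (BP) extends to this family. They gave closed-form equations, and an iteration that solves them when the spectral radii of $R=I-A$ and of the entrywise power $|R|^\alpha$ are below one. Their equations express the stable parameters of $X$ through those of $Y$ and do not involve the observed value $y$. The conditional law given $Y=y$ is a different object. Already for standard Cauchy $X,Z$ and $Y=X+Z$, it is proportional to $[(1+x^2)(1+(y-x)^2)]^{-1}$, which has two modes when $|y|>2$.

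Experience with other multimodal posteriors suggests a threshold. For discrete or spike-and-slab signals, message passing is optimal at high noise, but at lower noise it can stall far from the Bayes estimate [3, 19, 21]. We show that stable models on sparse graphs have no such threshold.

Section 2 introduces the distributions and Section 3 the model. Section 4 states the results and Section 5 applies them to network flows. Our contributions are the following.

- For every matrix with bounded degrees and bounded entries, posterior marginals are local on average over the variables (Theorem 4.1). There is no assumption on the spectrum, girth or randomness of the matrix, or on the noise level.
- BP computes the true marginals on locally tree-like graphs. On all bounded-degree graphs, a local sampler approximates the joint posterior with arbitrarily small relative entropy per variable (Corollaries 4.3 and 4.4).
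- For dense matrices, accurate polynomial-time inference would approximate worst-case lattice problems in dimension $d$ in time $2^{O(\sqrt d\log d)}$ (Theorem 4.5). For joint sampling this holds even when both spectral radii above are zero.

### 1.1 Related work

Gaussian BP is well understood [15, 24]. For non-Gaussian sparse linear systems, Montanari and Tse [19] and Guo and Wang [9] prove optimality of BP on random graphs in a large-degree limit, when a fixed point equation has a unique solution. Montanari [18] relates the true marginals at bounded average degree to fixed points of density evolution, without showing that there is only one. Local algorithms are near optimal on amenable graphs with a little side information, but can fail on expanders [7]. Irrelevance of the boundary at all parameters is known for Ising models on trees with side information [1, 25]. To our knowledge, no such result was known for a linear model with a non-log-concave posterior.

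Summing a monotone information quantity over the variables comes from the area theorem of coding theory [16]. There one integrates over the noise level, and the integral locates a threshold. Here self-decomposability fixes the sum at each noise level separately, and we show that local estimators attain the same sum. Derivatives of entropy for stable laws were studied by Johnson [14]. The integration by parts formula (1) is a standard tool in Stein's method [2].

Posterior sampling in linear models is tractable for suitable designs [20] and cryptographically hard for priors given by neural networks [10]. Lattice reductions are known for sparse regression [11] and average-case $k$-SUM [6]. Our reduction has a fixed i.i.d. prior. It uses the standard grouping of subset sum into $k$-SUM, and the idea of finding a collision by drawing a second preimage [13].

## 2 Stable and self-decomposable distributions

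We write $\mathcal S(\alpha,\beta,\gamma,\delta)$ for the stable law with exponent $\alpha$, skew $\beta$, scale $\gamma$ and shift $\delta$. The property of these laws that matters most here is the following.

**Definition 2.1.** A random variable $\xi$ is *self-decomposable* if for each $c\in(0,1)$ it has the law of $c\xi+\xi_c$, for some $\xi_c$ independent of $\xi$.

All stable laws are self-decomposable. So are the Student, Pareto, lognormal, gamma and Laplace laws [5, 12].

**Proposition 2.2** ([22, Theorems 17.5, 25.3, 27.13, 53.1], [23]). *Let $\xi$ be non-constant and self-decomposable, with $E|\xi|^\kappa<\infty$ for some $\kappa>0$.*

*a) It has a unimodal density, and its characteristic function has no zeros.*

*b) There are $b\in\mathbb R$, $\sigma\ge0$ and a Lévy measure $\nu$ with $\int_{|u|>1}|u|^\kappa\nu(du)<\infty$ such that, for all $\phi\in C_c^2(\mathbb R)$,*
$$E[\xi\phi'(\xi)]=E[\mathcal J\phi(\xi)],\tag{1}$$
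$$\mathcal J\phi(x)=b\phi'(x)+\tfrac{\sigma^2}{2}\phi''(x)+\int\big[\phi(x+u)-\phi(x)-u\phi'(x)1_{|u|\le1}\big]\nu(du).$$

Equation (1) says that $\xi$ is stationary for the Ornstein–Uhlenbeck process with generator $\mathcal J-x\partial_x$. For a standard Gaussian, $\mathcal J\phi=\phi''$. For a stable law with $\alpha<2$, the measure $\nu$ is $\alpha$ times its Lévy measure.

**Definition 2.3.** A law is *regular* if it is stable with $\alpha<2$ and $|\beta|<1$, or if it is a Student law with any positive number of degrees of freedom.

A regular density $f$ is smooth, and for some $a>0$ it satisfies
$$f(z)\asymp(1+|z|)^{-1-a},\qquad |f'|+|f''|\le Cf.\tag{2}$$
See [26, §2.5] for the stable case. We also use
$$\zeta(\eta)=\sigma^2+\int_{|u|\le\eta}u^2\nu(du).$$
For stable laws $\zeta(\eta)=c\eta^{2-\alpha}$. For Student laws $\zeta(\eta)>0$ for all $\eta>0$. Otherwise $\sigma=0$ and $\nu$ is finite, which would make the characteristic function decay only polynomially.

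## 3 Sparse linear models

**Definition 3.1.** Let $Y=AX+Z$ with $A\in\mathbb R^{m\times n}$. The signals $X_j$ have density $g$, the noise variables $Z_i$ have density $f$, and all are independent. The pair $(g,f)$ is *admissible* in either of two cases:

1. $f$ is regular, and $g$ is self-decomposable with a finite moment of some positive order;
2. $f$ is Gaussian and $g$ is regular.

The matrix is *$(\Delta,B)$-sparse* if every row and column has at most $\Delta$ nonzero entries and $|A_{ij}|\le B$.

The bound $B\ge1$ is arbitrary, so every positive noise level is covered by rescaling.

We treat signals and noise alike. Put $\xi=(X,Z)$ and $\bar A=[A\ \ I]$, so that $Y=\sum_v\xi_va_v$, where $a_v$ is column $v$ of $\bar A$. The factor graph joins variable $v$ to observation $i$, written $v\sim i$, when $\bar A_{iv}\ne0$. We write $\partial_v$ for the derivative in direction $a_v$, and $\mathcal J_v,\sigma_v,\nu_v$ for the objects of Proposition 2.2 attached to $\xi_v$.

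**Definition 3.2.** A *view* $\mathcal G=(Y_S,X_U)$ consists of some observations and some signals. A variable $v$ is *inside* the view if it is not a signal in $U$ and all its neighbors are in $S$. For a node $o$ and a radius $r$:

- the *free view* $\mathcal F_r(o)$ contains the observations within distance $r$ of $o$;
- the *wired view* $\mathcal W_r(o)$ contains all observations, and all signals at distance greater than $r$ from $o$.

The actual data $Y$ lie between these two views. By a phase transition we mean that the two views keep giving different marginals as $r$ grows.

For a view $\mathcal G$, define
$$H_{\mathcal G}(y)=-\log E\Big[\prod_{i\in S}f\big(y_i-(AX)_i\big)\,\Big|\,X_U\Big].$$

**Definition 3.3.** The *share* of a variable $v$ inside $\mathcal G$ is
$$D_v(\mathcal G)=\tfrac{\sigma_v^2}{2}E\big[(\partial_vH_{\mathcal G}(Y))^2\big]+\int K_v^{\mathcal G}(u)\,\nu_v(du),\qquad K_v^{\mathcal G}(u)=E\big[H_{\mathcal G}(Y+ua_v)-H_{\mathcal G}(Y)\big].$$

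Here $K_v^{\mathcal G}(u)$ is the relative entropy between the law of the view and its law after $\xi_v$ is shifted by $-u$. The share thus measures how well the view detects a change in $\xi_v$.

## 4 Main result: approximate and exact inference

All proofs are in the supplementary material. Expectations refer to data drawn from the model.

### 4.1 Approximate inference is local

**Theorem 4.1.** *Fix an admissible pair $(g,f)$ and numbers $\Delta,B$. There is a function $\varepsilon(r)\to0$ such that, for every $(\Delta,B)$-sparse matrix of any size and every $r\ge1$,*
$$\frac1n\sum_{j=1}^n I\big(X_j;\mathcal W_r(j)\,\big|\,\mathcal F_r(j)\big)\le\varepsilon(r).$$
*If both laws are stable and the exponent of $g$ is at most that of $f$, one can take $\varepsilon(r)=Cr^{-c}$, with $C,c>0$ depending only on $g,f,\Delta,B$.*

By Pinsker's inequality,
$$\frac1n\sum_jE\,\big\|p(x_j\mid Y)-p(x_j\mid\mathcal F_r(j))\big\|_{TV}\le\sqrt{\varepsilon(r)/2}.\tag{3}$$
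Each local marginal is a ratio of integrals whose dimension does not depend on $n$.

The theorem follows from a conservation law.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that $A$ has no zero row or column. For every admissible pair,*
$$m(1-Cr^{-c})\le\sum_vD_v(\mathcal F_r(v))\le\sum_vD_v(\mathcal W_r(v))\le m(1+Cr^{-c}).$$

The idea is to put the number $E[\bar A_{iv}\xi_v\,\partial_iH(Y)]$ on the edge $(i,v)$. Integration by parts shows that the edges at an observation sum to $1$. Equation (1) shows that the edges at a variable sum to its share. Neighboring nodes use different views, but a martingale argument makes the difference small. So the total share is close to $m$ for both kinds of view. A share can only grow with the view, so most variables have nearly the same share in both.

For $\alpha\le1$ these edge expectations need not exist. The proof therefore cuts out whole clusters of large observations.

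### 4.2 Belief propagation and sampling

> **Algorithm 1: belief propagation.** Initialize $\mu^0_{j\to i}=g$. For $t=1,2,\dots$, set
> $$\hat\mu^t_{i\to j}(x)=\int f\Big(y_i-A_{ij}x-\sum_{k\ne j}A_{ik}x_k\Big)\prod_{k\sim i,\,k\ne j}\mu^{t-1}_{k\to i}(x_k)\,dx_k,\qquad \mu^t_{j\to i}\propto g\prod_{l\sim j,\,l\ne i}\hat\mu^t_{l\to j},$$
> where $j,k$ range over signals. Output $\mu_j^t\propto g\prod_{l\sim j}\hat\mu^t_{l\to j}$.

The first update is a product in the characteristic function domain. The second is a product in the density domain.

**Corollary 4.3.** *In the setting of Theorem 4.1, let $\theta_t$ be the fraction of signals whose neighborhood of radius $2t$ contains a cycle. Then*
$$\frac1n\sum_jE\,\|\mu_j^t-p(x_j\mid Y)\|_{TV}\le\sqrt{\varepsilon(2t)/2}+\theta_t.$$

For random regular graphs, or graphs of growing girth, $\theta_t\to0$ as $n\to\infty$. BP then reaches any fixed accuracy in a number of rounds independent of $n$.

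> **Algorithm 2: local sampling.** Visit the signals in uniformly random order. Draw $x_j$ from $p(x_j\mid\mathcal F_r(j))$ in the current model. Subtract $x_ja_j$ from $y$ and delete column $j$.

**Corollary 4.4.** *For every $(\Delta,B)$-sparse matrix, the output law $q_r(\cdot\mid y)$ of Algorithm 2 satisfies*
$$E\,\mathrm{KL}\big(p(\cdot\mid Y)\,\|\,q_r(\cdot\mid Y)\big)\le n\,\varepsilon(r).$$

### 4.3 Exact inference for general matrices

In this subsection an algorithm receives a rational matrix $A$ and may read binary digits of $y$. Its error is the total variation error averaged over $Y$. The problem $\mathrm{SIVP}_\gamma$ asks for $d$ linearly independent vectors in a $d$-dimensional lattice whose maximal length is within a factor $\gamma$ of optimal.

**Theorem 4.5.** *Fix a rational $\alpha\in(0,2)$ and let $X_j,Z_i\sim\mathcal S(\alpha,0,1,0)$. Suppose that a randomized algorithm does one of the following for all matrices with entries in $[-1,1]$:*

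*a) it samples the vector $\lfloor X\rfloor$ given $Y$, with error at most $1/2$, in polynomial time; or*

*b) given $j$ and an integer $N$, it samples $\lfloor NX_j\rfloor$ given $Y$, with error at most $1/N$, in time polynomial in $N$ and the size of $A$.*

*Then $\mathrm{SIVP}_{\tilde O(d)}$ can be solved on every lattice in randomized time $2^{O(\sqrt d\log d)}$. The same conclusion holds if a) is achieved for all triangular matrices with unit diagonal, with a common noise scale given as input.*

The best known algorithms for this lattice problem take time $2^{\Theta(d)}$. For the triangular matrices in the last sentence, both $R$ and $|R|^\alpha$ are nilpotent. Hence the spectral conditions of [4] do not make joint posterior sampling tractable, unless such a lattice algorithm exists. By Theorem 4.1 they are not needed for approximate marginals on sparse graphs.

## 5 Application: network flow monitoring

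Let $X_j$ be the size of flow $j$, with the Lévy law fitted to PlanetLab traffic in [4]. Let $A$ be a routing matrix in which each flow crosses at most $\Delta$ monitored links and each link carries at most $\Delta$ flows. Suppose the measurement errors are stable with exponent in $[1/2,2)$ and $|\beta|<1$.

Consider a decision about each flow with loss in $[0,1]$, such as whether it exceeds a limit. By (3), deciding from the link loads within distance $r$ has average risk within $Cr^{-c}$ of the best centralized rule. The bound does not depend on the size or topology of the network. For Pareto or lognormal flows the excess risk also tends to zero uniformly.

## 6 Conclusion and future work

Linear models with stable or self-decomposable signals have multimodal posteriors. On sparse graphs, with the noise laws of Definition 3.1, these posteriors are nevertheless local at every noise level.

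Theorem 4.1 is an average over variables and over data from the model. We have not proved it for each individual variable, and we do not know whether the decay is exponential. Theorem 4.5 gives only a superpolynomial lower bound. We leave open whether quasi-polynomial time suffices for all matrices.

## 7 Supplementary material

In Sections 7.1–7.4, the constants $C,c>0$ depend only on $g,f,\Delta,B$ and may change from line to line.

We delete zero rows and columns of $A$, which does not change the sum in Theorem 4.1. Then $m\le\Delta n$. By shifting $Y$ we assume that both densities have their mode at $0$. By rescaling we take Gaussian noise to be standard. Fix $\kappa\in(0,1]$ such that both laws have a finite moment of order $\kappa$. Put $V_{iv}=\bar A_{iv}\xi_v$ and $s=-f'/f$.

### 7.1 Basic estimates

**Lemma 7.1.** *Let $\mathcal G$ be a view and $H=H_{\mathcal G}$.*

*a) For $i\in S$, we have $s_i^{\mathcal G}:=\partial_iH(Y)=E[s(Z_i)\mid\mathcal G]$. Hence $\|s_i^{\mathcal G}\|_p\le C_p$ for all $p<\infty$.*

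*b) If $v$ is inside $\mathcal G$ and is not a Gaussian noise variable, then for all $y,u$,*
$$|\partial_vH(y)|+|\partial_v^2H(y)|\le C,\qquad |H(y+ua_v)-H(y)|\le C\log(2+|u|).$$
*Moreover $D_v(\mathcal G)=E[\mathcal J_vH(Y)]$, with $\mathcal J_v$ acting along $a_v$.*

*Proof.* For a), differentiate the definition of $H$ and use Bayes' rule. The variable $s(Z_i)$ is bounded or Gaussian.

For b), let $p=e^{-H}$. If $f$ is regular, $p(y+ua_v)$ is a mixture of products in which at most $\Delta$ factors $f(z_i+u\bar A_{iv})$ depend on $u$. If $f$ is Gaussian and $v=j$ is a signal, then $p(y+ua_j)=\int g(x+u)\,p(y\mid X_j=x)\,dx$ with $g$ regular. In both cases the bounds follow from (2).

Differentiating the identity
$$E\,e^{H(Y)-H(Y+ua_v)}=1\tag{4}$$
at $u=0$ gives $E\,\partial_vH=0$ and $E\,\partial_v^2H=E(\partial_vH)^2$. These give the formula for $D_v$. ∎

For Gaussian noise, $D_{Z_i}(\mathcal G)=E(s_i^{\mathcal G})^2$. In all cases $0\le D_v\le C$.

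**Lemma 7.2.** *If $\mathcal G\subset\mathcal G'$ and $v$ is inside both, then $D_v(\mathcal G)\le D_v(\mathcal G')$. For $v=Z_i$ and $0<\eta\le1$,*
$$E\big(s_i^{\mathcal G'}-s_i^{\mathcal G}\big)^2\le C\eta+\frac{2\,[D_v(\mathcal G')-D_v(\mathcal G)]}{\zeta(\eta)},$$
*where $\zeta$ belongs to the noise law.*

*Proof.* Each $K_v(u)$ grows with the view by data processing. The term $E(\partial_vH)^2$ grows by Lemma 7.1a and Jensen's inequality.

The left side of the displayed inequality equals $J=E(s_i^{\mathcal G'})^2-E(s_i^{\mathcal G})^2$. For Gaussian noise the claim is immediate. For regular noise and $|u|\le1$, put $\delta=H(Y+ue_i)-H(Y)=us_i+O(u^2)$. By (4),
$$K_v(u)=E[\delta+e^{-\delta}-1]=\tfrac12u^2Es_i^2+O(|u|^3).$$
Dropping the nonnegative contribution of $|u|>\eta$ gives $D_v(\mathcal G')-D_v(\mathcal G)\ge\zeta(\eta)(J/2-C\eta)$. ∎

The next lemma gains a full moment when the observation is bounded.

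**Lemma 7.3.** *For $v\sim i$ and $T\ge1$, we have $\|V_{iv}1_{|Y_i|\le T}\|_{1+\kappa}\le CT$.*

*Proof.* A density $p$ that is unimodal at $0$ satisfies $|x|p(x)\le1$. The quantity $\sup_x|x|p(x)$ is subadditive under convolution, since $|x|\le|t|+|x-t|$. The variable $Y_i-V_{iv}$ is a sum of between $1$ and $\Delta$ independent terms with such densities, so its density is at most $\Delta/|x|$. It is independent of $V_{iv}$. Hence, for $|x|\ge2T$,
$$P(|Y_i|\le T\mid V_{iv}=x)\le4\Delta T/|x|.$$
Therefore $E[|V_{iv}|^{1+\kappa}1_{|Y_i|\le T}]\le(2T)^{1+\kappa}+4\Delta T\,E|V_{iv}|^\kappa$. ∎

### 7.2 Proof of Theorem 4.2

**Step 1: clusters of large observations.** Call two observations *linked* if they share a signal. Each observation is linked to at most $\Delta^2$ others. A *chain* is a self-avoiding path in the link graph, possibly a single observation.

Let $L_0\ge1$ be a constant chosen below, and let $L\ge\max(4L_0,2B)$ be an integer. Consider chains that start within two links of $i$ and on which every observation has absolute value at least $L_0$. Define two events:

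- $E_i$: some such chain ends at an observation of absolute value at least $L/2$;
- $E_i'$: some such chain contains $L$ observations.

There are at most $C\Delta^{2l}$ chains of $l$ observations that start within two links of $i$. Each contains at least $l/(\Delta^2+1)$ pairwise unlinked observations, including its last one. These observations are mutually independent. Also $P(|Y_h|\ge T)\le CT^{-\kappa}$ for every $h$. Choose $L_0$ so that $\Delta^2(CL_0^{-\kappa})^{1/(\Delta^2+1)}\le1/2$. A union bound gives
$$P(E_i)\le CL^{-\kappa},\qquad P(E_i')\le C2^{-L}.\tag{5}$$

**Step 2: smooth cutoffs.** Let $T_1,\dots,T_m$ be auxiliary independent variables with a fixed smooth density supported in $(1,2)$. Given $y$, call $h$ *open* if $|y_h|>T_hL_0$ and *bad* if $|y_h|>T_hL$. Define
$$\chi_i(y)=P_T\big(\text{no chain of at most $L$ open observations leads from $i$ to a bad one}\big).$$
This function depends only on observations within graph distance $2L$ of $i$. It vanishes when $|y_i|\ge2L$.

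Each observation is in one of three states: not open, open but not bad, or bad. The function $\chi_i$ is multilinear in the state probabilities, with coefficients in $[0,1]$. So it is smooth, its second partial derivatives are bounded by $C$, and
$$|\partial_h\chi_i(y)|\le C\big(1_{|y_h|\le2L_0}+L^{-1}1_{|y_h|\le2L}\big).\tag{6}$$

We need two further properties. First, for $v\sim i$,
$$\text{outside }E_i,\qquad\chi_i(Y+ua_v)=1\quad\text{for all }|u|\le L/(2B).\tag{7}$$
Indeed, if $\chi_i(y)<1$ at $y=Y+ua_v$, there is a chain from $i$ with $|y|>L_0$ throughout and $|y|>L$ at its end. If the end is a neighbor of $v$, that observation alone witnesses $E_i$. Otherwise take the part of the chain after its last neighbor of $v$. There $y=Y$, so this part witnesses $E_i$.

Second, for linked $i,h$,
$$|\chi_i(Y)-\chi_h(Y)|\le\sum_{l\in\{i,h\}}\Big(1_{|Y_l|\le2L_0}1_{E_h}+1_{|Y_l|\le2L}1_{E'_h}\Big).\tag{8}$$
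To see this, fix the thresholds, and suppose that a chain as in the definition of $\chi$ starts at one of $i,h$ but none starts at the other, which we call $l$. That chain avoids $l$, and it witnesses $E_h$. If $l$ is not open, then $|Y_l|\le2L_0$. If $l$ is open, the chain has exactly $L$ observations, since otherwise we could prepend $l$. In that case $E_h'$ holds, and $|Y_l|\le2L$ because $l$ is not bad. Averaging over the thresholds proves (8).

For an edge $(i,v)$ and a view containing $Y_i$, put
$$M_{iv}(\mathcal G)=E\big[\chi_i(Y)\,V_{iv}\,s_i^{\mathcal G}\big].$$
The integrand is integrable by Lemmas 7.1a and 7.3.

**Step 3: the sum at an observation.** Suppose that $\mathcal G$ contains all observations within distance $2L$ of $i$. Lemma 7.1a and integration by parts in $Z_i$ give
$$\sum_{v\sim i}M_{iv}(\mathcal G)=E[\chi_iY_i\,s(Z_i)]=E[\chi_i+Y_i\,\partial_i\chi_i].$$
The last integrand is bounded by (6). It equals $1$ outside $E_i$, by (7) with $v=Z_i$. Hence
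$$\sum_{v\sim i}M_{iv}(\mathcal G)=1+O(L^{-\kappa}).\tag{9}$$

**Step 4: the sum at a variable.** Let $v$ be inside $\mathcal G$. We claim that
$$\sum_{i\sim v}M_{iv}(\mathcal G)=D_v(\mathcal G)+O(L^{-c}).\tag{10}$$

Choose $h\sim v$ with $|\bar A_{hv}|$ maximal. For each $i\sim v$ and each $l\in\{i,h\}$, we have $|V_{iv}|\le|V_{lv}|$. So (5), (8), Lemma 7.3 and Hölder's inequality give
$$E\big[|\chi_i-\chi_h|\,|V_{iv}s_i^{\mathcal G}|\big]\le C\,P(E_h)^c+CL\,P(E_h')^c\le CL^{-c}.$$
Up to this error, the left side of (10) is $E[\chi_h\,\xi_v\,\partial_vH(Y)]$.

If $v=Z_h$ is Gaussian, then $E[Z_hs_h^{\mathcal G}]=D_v(\mathcal G)$. Inserting $\chi_h$ changes this by at most $CP(E_h)^{1/2}$, which proves (10).

Otherwise condition on all variables except $\xi_v$. Put $y^0=Y-\xi_va_v$ and
$$\chi(x)=\chi_h(y^0+xa_v),\qquad\Lambda(x)=H(y^0+xa_v)-H(y^0),\qquad\phi=(1-\chi)\Lambda.$$
The function $\chi\Lambda$ is in $C_c^2$. Apply (1) to it, average over the other variables, and use Lemma 7.1b:
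$$E[\xi_v\,\chi\Lambda'(\xi_v)]=D_v(\mathcal G)-E[\mathcal J_v\phi(\xi_v)]-E[\xi_v\,\chi'\Lambda(\xi_v)].\tag{11}$$
We bound the two error terms, which also justifies the averaging.

We have $|\phi|+|\phi'|+|\phi''|\le C\log(2+|x|)$, so $|\mathcal J_v\phi(x)|\le C\log(2+|x|)$. Outside $E_h$, the function $\phi$ vanishes within distance $L/(2B)$ of $\xi_v$, by (7). There,
$$|\mathcal J_v\phi(\xi_v)|\le C\log(2+|\xi_v|)\int_{|u|>L/(2B)}\log(2+|u|)\,\nu_v(du)\le CL^{-\kappa/2}\log(2+|\xi_v|).$$
All moments of $\log(2+|\xi_v|)$ are finite. With (5), the first error term is $O(L^{-\kappa/2})$.

Next, $\xi_v\chi'(\xi_v)=\sum_{i\sim v}V_{iv}\,\partial_i\chi_h(Y)$. By (6) and Lemma 7.3, its $L^{1+\kappa}$ norm is at most $C$. It vanishes outside $E_h$. Since $|\Lambda(\xi_v)|\le C\log(2+|\xi_v|)$, Hölder's inequality shows that the second error term is $O(L^{-c})$. This proves (10).

**Step 5: comparing neighboring views.** Let $\mathcal G_t$ denote either $\mathcal F_t$ or $\mathcal W_t$. The sequence $s_i^t=s_i^{\mathcal G_t(i)}$ is a martingale or a reverse martingale. Put $\delta_{i,t}=\|s_i^{t+1}-s_i^{t-1}\|_2$. Orthogonality of increments gives $\sum_t\delta_{i,t}^2\le2E\,s(Z_i)^2$. So there is an integer $t\in[r/2,r]$ with
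$$\frac1m\sum_i\delta_{i,t}^2\le C/r.$$

If $v\sim i$, both $\mathcal G_t(i)$ and $\mathcal G_t(v)$ lie between $\mathcal G_{t-1}(i)$ and $\mathcal G_{t+1}(i)$. Their scores at $i$ therefore differ by at most $2\delta_{i,t}$ in $L^2$. By interpolation with the moment bounds of Lemma 7.1a, they differ by at most $C\delta_{i,t}^c$ in $L^{(1+\kappa)/\kappa}$. Lemma 7.3 now gives
$$|M_{iv}(\mathcal G_t(i))-M_{iv}(\mathcal G_t(v))|\le CL\,\delta_{i,t}^c.$$

Suppose $2L\le r/2$. Sum over all edges, using (9) at the observations and (10) at the variables:
$$\Big|\sum_vD_v(\mathcal G_t(v))-m\Big|\le Cm\,(L^{-c}+Lr^{-c}).$$
Take $L$ to be the integer part of a small power of $r$. Since $\mathcal F_t(v)\subset\mathcal F_r(v)\subset\mathcal W_r(v)\subset\mathcal W_t(v)$, Lemma 7.2 proves the theorem for large $r$. For bounded $r$ it follows from $0\le D_v\le C$. ∎

### 7.3 Proof of Theorem 4.1

We first pass from scores to marginals. Fix a signal $j$ inside two views $\mathcal F\subset\mathcal W$. Put
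$$e=E\big|\partial_j(H_{\mathcal W}-H_{\mathcal F})(Y)\big|,\qquad\tau=E\,\|p(x_j\mid\mathcal W)-p(x_j\mid\mathcal F)\|_{TV},$$
where $\partial_j$ is the derivative along $a_j$.

**Lemma 7.4.** *For each $\eta>0$ there is $C_\eta$, depending only on $\eta,g,f,\Delta,B$, such that $\tau\le C\eta+C_\eta e^c$. If $g$ and $f$ are stable with exponents $\alpha_g\le\alpha_f$, then $\tau\le Ce^c$.*

*Proof.* For either view, write $p_{\mathcal G}=\exp(-H_{\mathcal G})$ and $\lambda_{\mathcal G}(x)=p_{\mathcal G}(Y\mid X_j=x)/p_{\mathcal G}(Y)$. The posterior density of $X_j$ is $g\lambda_{\mathcal G}$. With $F=\lambda_{\mathcal W}-\lambda_{\mathcal F}$,
$$2\tau=\int g(x)\,E|F(x)|\,dx.$$
For random functions use the norm $\|F\|=\sup_xE|F(x)|$. The density $p_{\mathcal G}(\cdot\mid X_j=x)$ is a mixture of translates of the noise density, so for every $k\ge0$,
$$\|F^{(k)}\|\le2\int\Big|\partial_x^k\prod_{i\sim j}f(z_i-A_{ij}x)\Big|\,dz.\tag{12}$$
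In particular $\|F\|\le2$ and $\|F'\|\le C$.

Let $\check g(x)=g(-x)$. Then
$$(\check g*\lambda_{\mathcal G})(u)=\exp\big(H_{\mathcal G}(Y)-H_{\mathcal G}(Y-ua_j)\big)\le(2+|u|)^C.$$
The exponents for the two views differ by the integral of $\partial_j(H_{\mathcal W}-H_{\mathcal F})$ along a segment of length $|u|$. By Lemma 7.1b, shifting $Y$ by $ta_j$ multiplies the density of $\mathcal W$ by at most $(2+|t|)^C$. Hence $E|(\check g*F)(u)|\le e\,(2+|u|)^C$. This expectation is also at most $2$, so
$$E|(\check g*F)(u)|\le Ce^c(1+|u|)^\kappa.$$
For a signed measure $\mu$, put $|\mu|_\kappa=\int(1+|x|)^\kappa|\mu|(dx)$. This norm is submultiplicative under convolution. Since $E|X_j|^\kappa<\infty$, for every $\mu$ we obtain
$$\tau\le\|F-\mu*\check g*F\|+Ce^c\,|\mu|_\kappa.\tag{13}$$

*General case.* The Fourier transform of $\check g$ has no zeros. By Wiener's Tauberian theorem, its translates span a dense subspace of $L^1$. So some finitely supported $\mu$, depending only on $g$ and $\eta$, makes $\mu*\check g$ lie within $\eta$ in $L^1$ of the uniform density on $[-\eta,\eta]$. The first term of (13) is then at most $C\eta$.

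*Stable case.* Up to a shift, $f$ is the $k$-fold convolution of a copy of $f$ scaled by $k^{-1/\alpha_f}$. Putting one derivative on each factor gives $\|f^{(k)}\|_1\le(Ck^{1/\alpha_f})^k$. By (12), $\|F^{(k)}\|\le(Ck^{1/\alpha_f})^k$ for $k\ge1$.

Fix an even Schwartz function $\varphi$ whose Fourier transform is $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-1,1]$. For $\Omega\ge1$ let $\varphi_\Omega(x)=\Omega\varphi(\Omega x)$, and put
$$\psi=\delta_0-(\delta_0-\varphi_\Omega)^{*k}.$$
Since $\|(\delta_0-\varphi_\Omega)*F\|\le C\Omega^{-1}\|F'\|$, iteration gives $\|F-\psi*F\|\le(C/\Omega)^k\|F^{(k)}\|$. This is at most $2^{-k}$ if $\Omega=C'k^{1/\alpha_f}$ with $C'$ large. Also $|\psi|_\kappa\le C^k$, and $\hat\psi$ is supported in $[-\Omega,\Omega]$.

It remains to solve $\mu*\check g=\psi$. Let $\exp\Psi$ be the characteristic function of $\check g$. Stability gives
$$\Psi(t)=\Omega^{\alpha_g}\Psi(t/\Omega)+ib_\Omega t,\qquad|b_\Omega|\le C\Omega.$$
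Let $\omega$ have Fourier transform $\Psi(t)\hat\varphi(t/2)$. It is a stable generator applied to a Schwartz function, so $\omega(x)=O((1+|x|)^{-1-\alpha_g})$. As $\kappa<\alpha_g$, its dilation $\omega_\Omega$ satisfies $|\omega_\Omega|_\kappa\le C$. Using the convolution exponential, set
$$\mu=\psi*\exp_*(-\Omega^{\alpha_g}\omega_\Omega)*\delta_{-b_\Omega}.$$
Fourier transforms show that $\mu*\check g=\psi$. Since $\Omega^{\alpha_g}\le Ck$, we have $|\mu|_\kappa\le C^k$. So (13) gives $\tau\le2^{-k}+C^ke^c$. For small $e$, take $k$ to be a small multiple of $\log(1/e)$. For other $e$ the claim is trivial. ∎

**Lemma 7.5.** $I(X_j;\mathcal W\mid\mathcal F)\le C\tau^c$.

*Proof.* For an integer $T\ge1$, divide $[-T,T]$ into intervals of length $1/T$, and take the complement as one more cell. Let $Q$ be the cell containing $X_j$. By the chain rule,
$$I(X_j;\mathcal W\mid\mathcal F)\le I(Q;\mathcal W\mid\mathcal F)+I(X_j;\mathcal W\mid Q).$$

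By Fano's inequality, two laws on $N$ points at total variation distance $\theta$ have entropies within $\theta\log N+2\sqrt\theta$. So the first term is at most $\tau\log(2T^2+1)+2\sqrt\tau$.

Revealing all other signals bounds the second term by $\sum_{i\sim j}I(X_j;A_{ij}X_j+Z_i\mid Q)$. Mutual information is at most the mean relative entropy to any reference law. On a short cell, take a translate of $f$ as the reference, which gives $C/T$. On the last cell, take the standard Cauchy law, which contributes $CE[\log(2+|X_j|)1_{|X_j|>T}]\le CT^{-\kappa/2}$.

Choose $T=\lceil1/\tau\rceil$, or let $T\to\infty$ if $\tau=0$. ∎

We now prove the theorem. Let $J_i$ be the mean square difference of the scores at $i$ for the views $\mathcal W_r(Z_i)$ and $\mathcal F_r(Z_i)$. By Theorem 4.2, the differences between wired and free shares sum to at most $Cmr^{-c}$. Each difference is nonnegative, so the same bound holds for the sum over noise variables alone. Lemma 7.2 gives
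$$\frac1m\sum_iJ_i\le\inf_{0<\eta\le1}\Big(C\eta+\frac{Cr^{-c}}{\zeta(\eta)}\Big).$$
This tends to $0$, and it is at most $Cr^{-c}$ for stable noise.

For a signal $j\sim i$,
$$\mathcal F_r(Z_i)\subset\mathcal F_{r+2}(j)\subset\mathcal W_{r+2}(j)\subset\mathcal W_r(Z_i).$$
So the quantity $e_j$ for the middle two views is at most $B\sum_{i\sim j}J_i^{1/2}$. Its average over $j$ tends to $0$ uniformly in $A$, at a polynomial rate for stable noise. Lemmas 7.4 and 7.5 and Jensen's inequality complete the proof. ∎

### 7.4 Proof of Corollaries 4.3 and 4.4

If the neighborhood of radius $2t$ around $j$ is a tree, then $t$ rounds of Algorithm 1 perform exact elimination on it. Thus $\mu_j^t=p(x_j\mid\mathcal F_{2t}(j))$. Apply (3) to these signals and bound the error by $1$ for the others. This proves Corollary 4.3.

For Corollary 4.4, first fix the order. Given the signals in a set $P$, the vector $Y-A_PX_P$ follows the model with those columns deleted. That model is again $(\Delta,B)$-sparse. By the chain rule, the expected relative entropy is a sum of $n$ terms, each equal to $I(X_j;Y\mid\mathcal F_r(j))$ in the current model. Under a random order, $j$ is uniform among the remaining signals given $P$. So each term has mean at most $\varepsilon(r)$ by Theorem 4.1. Convexity of relative entropy allows us to average the output law over the order. ∎

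### 7.5 Proof of Theorem 4.5

Constants here depend only on $\alpha$. We use the following result [8, 17]. Let $M,\beta$ be polynomially bounded in $d$, and let $q\ge\beta\,\omega(\sqrt{d\log d})$ be prime. Suppose an oracle, given a uniform $G\in\mathbb Z_q^{d\times M}$, finds with non-negligible probability a nonzero integer vector $z$ with $Gz\equiv0\pmod q$ and $\|z\|_2\le\beta$. Then $\mathrm{SIVP}_{\beta\tilde O(\sqrt d)}$ is solvable on every lattice in randomized polynomial time with that oracle.

Take a prime $q\in[d^2,2d^2]$, and put $k=\lceil\sqrt d\rceil$, $b=\lceil C_0\sqrt d\log d\rceil$ and $M=kb$. For every $G\in\{0,\dots,q-1\}^{d\times M}$ we will find a nonzero $z\in\{-1,0,1\}^M$ with $Gz=0$, with constant probability and in time $2^{O(\sqrt d\log d)}$. This suffices, with $\beta=\sqrt M$.

**The matrix.** Split $G$ into blocks $G_1,\dots,G_k$ of $b$ columns, and let $\lambda=2^{-\lceil b/\alpha\rceil}$. For each block $l$ and each $w_l\in\{0,1\}^b$, create a signal with column $\lambda G_lw_l$. This matrix has $d$ rows and $k2^b$ columns. For large $d$ its entries lie in $[0,1]$, and $M\le d^2$.

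Let $T=d^{C_1}$ for an integer $C_1$. Call a pair $(x,y)$ *good with label* $w=(w_1,\dots,w_k)$ if

- in each block $l$, the signal indexed by $w_l$ is the only one with $\lambda x\ge T$, and
- $\|y-TGw\|_\infty<T/2$.

Since $T/\lambda$ is an integer, this depends on $x$ only through $\lfloor x\rfloor$. If $(x,y)$ and $(x',y)$ are good with labels $w\ne w'$, then $\|G(w-w')\|_\infty<1$. So $z=w-w'$ is a solution. We call this event a collision.

**Good pairs are not too rare.** Fix $w$. The $k$ selected signals all satisfy $\lambda X\in[T,T+1]$ with probability at least $(c2^{-b}T^{-1-\alpha})^k$. Their contribution to $Y$ is then within $Mq$ of $TGw$ in each coordinate.

The other variables are independent of these. Some other signal has $\lambda X\ge T$ with probability at most $CkT^{-\alpha}$. In each coordinate, the other signals and the noise sum to a symmetric stable variable with $\gamma^\alpha\le1+k(bq)^\alpha$. Choose $C_1$, independently of $C_0$, so that $Mq<T/4$ and so that with probability at least $1/2$ no other signal is large and all $d$ sums are at most $T/4$ in absolute value.

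Summing over the $2^{kb}$ labels gives
$$P\big((X,Y)\text{ is good}\big)\ge\pi:=\tfrac12(cT^{-1-\alpha})^k=2^{-O(\sqrt d\log d)}.$$

**A posterior sample gives a collision.** Let $p$ be the density of $Y$. Let $p_w$ be its sub-density on the event that $(X,Y)$ is good with label $w$, and put $P=\sum_wp_w$. The first condition in the definition of a good pair describes $2^M$ disjoint, equally likely events for $X$. Hence
$$p_w\le\theta:=2^{-M}\|f\|_\infty^d.$$
The function $P$ is supported on a set of volume at most $(T(Mq+1))^d$. Since $M\ge C_0d\log d$, we can choose $C_0$ so that $\theta$ times this volume is at most $\pi/2$.

Let $X'$ be an exact posterior sample, independent of $X$ given $Y$. By Cauchy–Schwarz, a collision has probability
$$\int\frac{P^2-\sum_wp_w^2}{p}\ \ge\ \int\frac{(P-\theta)_+^2}{p}\ \ge\ \Big(\int(P-\theta)_+\Big)^2\ \ge\ \frac{\pi^2}{4}.$$

**Case a).** We allow error $2/3$. Let $A$ be block diagonal with $\lceil12/\pi^2\rceil$ copies of the matrix above. Its size is $2^{O(\sqrt d\log d)}$. An exact posterior sample produces a collision in some copy with probability at least $1-\exp(-3)>0.9$.

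Generate $(X,Y)$ and run the algorithm on $Y$. The digits that are needed can be generated in polynomial time, up to negligible error. The algorithm's output produces a collision with probability greater than $0.9-2/3-o(1)>0.2$.

**Case b).** We reduce to case a). Put $\tilde X_j=\lfloor NX_j\rfloor/N$. Sample these values one at a time, each time deleting the column and subtracting $\tilde X_ja_j$ from $y$.

Given $X$, subtracting rounded values in place of true ones shifts each noise coordinate by at most $n/N$. This changes the joint law by at most $Cmn/N$ in total variation. With the true values, the input is typical data for the reduced model and is independent of the deleted signals. So each step has error at most $(1+2Cmn)/N$, and the total error is at most $Cmn^2/N$. A polynomial $N$ gives an algorithm as in a).

**Triangular matrices.** Given $A$, consider the model with signals $(X,X^\circ)$, noise scale $N$ and matrix
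$$\begin{pmatrix}I_n&0\\NA&I_m\end{pmatrix}.$$
Its observation, divided by $N$, is $(X/N+Z^\circ,\ AX+X^\circ/N+Z)$ with standard noise $Z^\circ,Z$. Shifting $f$ by $u$ costs at most $\min(1,C|u|)\le C|u|^{\alpha/2}$ in total variation. So, jointly with $X$, this observation is within $C(m+n)N^{-\alpha/2}$ of $(Z^\circ,Y)$.

For polynomially large $N$, an algorithm with error $1/2$ for this model therefore gives one with error at most $2/3$ for $A$. The argument for case a) then applies. ∎
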